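# The Gap Between Clarke's Jacobian and Its Plenary Hull for the Projectors onto Weighted $\ell_1$ and $\ell_\infty$ Norm Epigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A description of Clarke's generalized Jacobian through its images of single directions determines only its plenary hull. We measure the resulting loss for the projectors onto the weighted $\ell_1$ and $\ell_\infty$ norm epigraphs in $\mathbb R^{n+1}$. The gap is the largest factor by which the range of a linear functional grows when the Jacobian is replaced by the symmetric matrices in its plenary hull. At the origin, for $n\ge2$ and weights $1\le w_1\le\dots\le w_n$, the gap is within absolute constants of
$$\sum_{i\le n/2}\min\Big\{1,\frac{\log(2w_{n+1-i}/w_i)}{\log n}\Big\}.$$
For unit weights this has order $n/\log n$. We also determine the order of the gap for arbitrary weights at every point with nonzero projection, and for equal weights at every point.

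**Key words:** *metric projector, generalized Jacobian, plenary hull, weighted $\ell_1/\ell_\infty$ norm, lower bound*

**Mathematics Subject Classification:** *49J52, 90C25, 90C31*

## 1 Introduction

Let $\Pi$ be the metric projector onto a closed convex cone in a Euclidean space. Clarke's generalized Jacobian $\partial\Pi(z)$ is a set of symmetric matrices, but calculus rules often identify only the sets of vectors $\partial\Pi(z)v$. The largest set of matrices with these images is the plenary hull.

Sweetser [14] introduced plenary sets, and Hiriart-Urruty [7] characterized the plenary hull of a generalized Jacobian. The hull can be strictly larger than the Jacobian, and Imbert [9] gave the support functions of both. For projectors, Malick and Sendov [13] computed the Jacobian for the semidefinite cone, and Kong, Tunçel and Xiu [10] did so for symmetric cones. Extending work of Ding, Sun and Toh [4], Liu, Han, Wang and Chen [12] treated the cones
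$$\mathcal K_1^w=\{(x,t):\|Wx\|_1\le t\},\qquad \mathcal K_\infty^w=\{(x,t):\|W^{-1}x\|_\infty\le t\},$$
where $W=\operatorname{diag}(w_1,\dots,w_n)$ and $w_i>0$. They obtained the directional derivative, the B-subdifferential and a reduction formula for the Jacobian. Their proof of the last result [12, Theorem 4.5] uses a chain rule from [8] that compares two sets of matrices one direction at a time.

We neither use nor dispute that reduction formula. We ask how accurately any description by single directions can determine the Jacobian. Let $\Gamma(z)$ be the largest ratio between the widths, in a common direction, of the set of symmetric matrices in the plenary hull and of $\partial\Pi_{\mathcal K^w_\infty}(z)$. Thus no translate of the Jacobian, dilated by less than $\Gamma(z)$, contains all symmetric matrices that pass every directional test.

We prove three sharp estimates.

- At the origin, for $n\ge 2$ and weights at least one, the gap has the order displayed in the abstract (Theorem 4.3). It ranges from $n/\log n$ for unit weights to $n$ for widely spread weights.
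- At points with nonzero projection, for arbitrary weights, it has order $\sqrt\nu$. Here $\nu$ is the size of the largest group of tied coordinates whose weights are comparable or jointly small (Theorem 4.1).
- For equal weights, Theorem 4.4 gives the order at the remaining points with at least two ties. With fewer ties the gap is bounded.

We know of no earlier estimate of this gap for these projectors. Several ingredients have precedents. The polytopes below are related to those of fractional 0–1 programming in He, Liu and Tawarmalani [6], and to the ratio problem of Bhaskara et al. [1]. Our square-root estimates follow Littlewood's treatment of bilinear forms [11]. Vectors with equal energy on many scales, used in Lemma 4.2, also produce the logarithm between discrepancy and singular values in Bollobás and Nikiforov [3] and Bilu and Linial [2].

Section 2 reduces the problem to two polytopes. Section 3 collects estimates for them, Section 4 proves the main results, and Section 5 concludes.

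**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants only, and $\log$ has base 2. We write $a_U$ for the restriction of a vector to $U$, extended by zero when needed, and $C_{i,U}$ for the restriction of row $i$ of $C$. The unit vectors are $e_i$, and $\langle C,X\rangle=\operatorname{tr}(C^TX)$.

## 2 Preliminaries

For a compact convex set $\mathcal J$ of symmetric matrices, put
$$\operatorname{pl}\mathcal J=\{V=V^T: Vv\in\mathcal Jv\text{ for all }v\}.$$
By separation, a symmetric $V$ lies in $\operatorname{pl}\mathcal J$ if and only if
$$a^TVb\le\max_{V'\in\mathcal J}a^TV'b\qquad\text{for all }a,b.\tag{2.1}$$
The width of $\mathcal J$ in direction $C$ is $\omega(\mathcal J,C)=\max_{\mathcal J}\langle C,\cdot\rangle-\min_{\mathcal J}\langle C,\cdot\rangle$. The *gap* of $\mathcal J$ is the least $\Gamma\ge1$ such that
$$\omega(\operatorname{pl}\mathcal J,C)\le\Gamma\,\omega(\mathcal J,C)\qquad\text{for all }C.$$
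The two widths agree when $C$ has rank one. The gap is invariant under $V\mapsto V_0\pm AVA^T$ with $V_0$ symmetric and $A$ injective.

Write $\Pi=\Pi_{\mathcal K_\infty^w}$, so that $\Gamma(z)$ is the gap of $\partial\Pi(z)$. Moreau's decomposition gives $\partial\Pi_{\mathcal K_1^w}(-z)=I-\partial\Pi(z)$. Hence every result below also holds for $\mathcal K_1^w$ at $-z$.

We use the following standard fact; see [5, Section 4.1].

**Proposition 2.1.** *Let $\mathcal K$ be a polyhedral cone, $\bar z=\Pi_{\mathcal K}(z)$ and $\widehat{\mathcal K}=T_{\mathcal K}(\bar z)\cap(z-\bar z)^\perp$. Then $\Pi_{\mathcal K}(z+v)=\bar z+\Pi_{\widehat{\mathcal K}}(v)$ for small $v$. Consequently, $\partial\Pi_{\mathcal K}(z)$ is the convex hull of the orthogonal projectors onto the spans of the faces of $\widehat{\mathcal K}$.*

Let $z=(x,t)$ and $\Pi(z)=(\bar x,\bar t)$. The projection is nonzero exactly when $t>-\|Wx\|_1$. Define
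$$\alpha=\{i:|x_i|>w_i\bar t\},\qquad\beta=\{i:|x_i|=w_i\bar t\},\qquad m=|\beta|.$$
We call the coordinates in $\beta$ tied. If $t<-\|Wx\|_1$ or $m=0$, the Jacobian is a point or a segment with a rank-one direction, and $\Gamma(z)=1$. From now on we assume $t\ge-\|Wx\|_1$ and $m\ge1$.

Relabel so that $\beta=\{1,\dots,m\}$. Give the indices in $\Omega=\{0,1,\dots,m\}$ the masses
$$\mu_0=1+\sum_{i\in\alpha}w_i^2,\qquad\mu_i=w_i^2\quad(i\in\beta),$$
and put $\mu(U)=\sum_{i\in U}\mu_i$. For $\sigma\in\{0,\pm1\}^\Omega$ with $\sigma_0=1$, let
$$X_\sigma=\operatorname{diag}\Big(\frac{1-\sigma_i^2}{\mu_i}\Big)+\frac{\sigma\sigma^T}{\mu(\operatorname{supp}\sigma)}.$$
Let $\mathcal J_+$ be the convex hull of the $X_\sigma$ with $\sigma\ge0$. Let $\mathcal J_\pm$ be the convex hull of all the $X_\sigma$ and $0$. We write $\mathcal P_+=\operatorname{pl}\mathcal J_+$ and $\mathcal P_\pm=\operatorname{pl}\mathcal J_\pm$, and denote the gaps by $\Gamma_+$ and $\Gamma_\pm$. A common rescaling of the masses does not change the gaps.

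**Proposition 2.2.** *If $t>-\|Wx\|_1$, then $\Gamma(z)=\Gamma_+$. If $t=-\|Wx\|_1$, then $\Gamma(z)=\Gamma_\pm$.*

*Proof.* The critical cone is computed in the proof of [12, Theorem 4.1]. It consists of the $(v,\tau)$ such that $\operatorname{sgn}(x_i)v_i=w_i\tau$ on $\alpha$ and, on $\beta$, $\operatorname{sgn}(x_i)v_i\le w_i\tau$ in the first case or $|v_i|\le w_i\tau$ in the second.

Put $w_0=\sqrt{\mu_0}$ and $y_0=w_0\tau$. Up to an isometry and an orthogonal linear summand, this cone is
$$\{y\in\mathbb R^\Omega:y_i/w_i\le y_0/w_0,\ i\in\beta\}\quad\text{or}\quad\{y\in\mathbb R^\Omega:|y_i|/w_i\le y_0/w_0,\ i\in\beta\}.$$
Its faces are given by $\sigma_iy_i/w_i=y_0/w_0$ on $\operatorname{supp}\sigma$, together with $\{0\}$ in the second case. The projector onto the span of the face indexed by $\sigma$ is $DX_\sigma D$, where $D=\operatorname{diag}(w_0,\dots,w_m)$. Now apply Proposition 2.1 and the invariance of the gap. □

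## 3 Estimates for $\mathcal J_+$ and $\mathcal J_\pm$

For $a,b\in\mathbb R^\Omega$, define
$$h(a,b)=\max_{0\in U\subseteq\Omega}\frac{\|a_U\|_1\|b_U\|_1}{\mu(U)}.$$
Note that $h(e_i,r)\le\max_j|r_j|/\mu_j$. By (2.1), every $X\in\mathcal P_\pm$ satisfies
$$|a^TXb|\le h(a,b)\qquad\text{whenever $a$ and $b$ have disjoint supports.}\tag{3.1}$$
Call $C$ *normalized* if it is symmetric, has zero diagonal and satisfies $\omega(\mathcal J_+,C)\le1$.

**Lemma 3.1.** *Let $C$ be normalized. Then $h(e_i,C_{i,T})\le80$ for all $i$ and $T$. Moreover,*
$$\sum_{i\in U}\|C_{i,T}\|_2\le114\,\mu(U)\qquad\text{whenever }T\cup\{0\}\subseteq U.\tag{3.2}$$

*Proof.* Let $0\in U$. For $u$ supported on $U\setminus\{0\}$, write $(e_0+u)^TC(e_0+u)=l(u)+q(u)$, with $l$ linear and $q$ quadratic. Since $\langle C,X_{e_0}\rangle=0$, we have $|l(u)+q(u)|\le\mu(U)$ for binary $u$. By multilinearity the same holds for entries in $[0,1]$. Comparing $u$ with $u/2$ gives $|l(u)|\le5\mu(U)$ and $|q(u)|\le6\mu(U)$.

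For signed $u$, use $q(u)=2q(u^+)+2q(u^-)-q(|u|)$. We obtain $|v^TCv|\le40\mu(U)$ on $[-1,1]^U$, and polarization gives
$$|v^TCv'|\le80\mu(U)\qquad(v,v'\in[-1,1]^U).$$
Taking $v=e_i$ proves the first claim. For the second, let $v'$ have independent random signs on $T$, maximize over $v$, and use Khintchine's inequality $\mathbb E|\sum_j\varepsilon_jc_j|\ge\|c\|_2/\sqrt2$ [15]. □

**Lemma 3.2.** *For $a,b\in\mathbb R^U$, put $P=\|a\|_1\|b\|_1$ and $Y=\mu(U)\sum_{i\in U}|a_ib_i|/\mu_i$. If $P\ge16Y$, then $(\sigma^Ta)(\sigma^Tb)\ge P/4$ for some $\sigma\in\{\pm1\}^U$.*

*Proof.* We may assume $\|a\|_1=\|b\|_1=\sqrt P>0$. By Cauchy–Schwarz,
$$\sum_i\min\{|a_i|,|b_i|\}\le\sqrt Y\le\sqrt P/4.$$
Let $\sigma_i$ be the sign of whichever of $a_i,b_i$ has larger modulus. Then $\sigma^Ta$ and $\sigma^Tb$ are both at least $\sqrt P/2$. □

We next control the diagonal. For $U\ni0$, let $X_U$ be the average of the $X_\sigma$ with support $U$. It is their common diagonal part, and it lies in $\mathcal J_\pm$.

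Fix indices $j_1,j_2\in\Omega$ of largest and second largest mass. Put $\mathcal L=\Omega$ if $\mu_i\le\mu(\Omega)/3$ for all $i\ge1$, and $\mathcal L=\Omega\setminus\{j_1,j_2\}$ otherwise.

**Lemma 3.3.** *There is a diagonal $X^\circ\in\mathcal J_\pm$ with the following property. If $f(X)=\sum_ic_i\mu_iX_{ii}$ and $G=\max_{\mathcal J_\pm}f-f(X^\circ)$, then*
$$\sum_{i\in\mathcal L}|c_i|+|f(X_{\{0\}})-f(X^\circ)|\lesssim G.$$

*Proof.* Scale so that $\mu(\Omega)=1$. Each index in $\mathcal L\setminus\{0\}$ has mass at most $1/3$. By repeated merging, partition these indices into at most six parts $T$ of mass at most $1/3$. Let $X^\circ$ be the average of the at most eleven matrices
$$0,\quad X_{\{0\}},\quad X_\Omega,\quad X_{\{0,j_1\}},\quad X_{\{0,j_2\}},\quad X_{\Omega\setminus T}.$$
At each of them, $f$ is within $11G$ of its maximum. Since $f(0)=0$, we have $f\le11G$ on $\mathcal J_\pm$, and $|f|\le11G$ at the listed matrices and at $X^\circ$.

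For $S\subseteq T$,
$$f(X_{\Omega\setminus S})=\sum_{i\in S}\Big(1-\frac{\mu_i}{1-\mu(S)}\Big)c_i+\frac{f(X_\Omega)}{1-\mu(S)},$$
and the coefficients in parentheses lie in $[1/2,1]$. Taking $S=\{i\in T:c_i>0\}$ bounds the sum of the positive parts by $O(G)$. Taking $S=T$ then bounds the sum of the negative parts.

It remains to bound $c_0$ when $0\in\mathcal L$. We know that $\sum_ic_i=f(X_{\{0\}})=O(G)$, which suffices if $\mathcal L=\Omega$. Otherwise it gives $c_0+c_{j_1}+c_{j_2}=O(G)$. For $j=j_1,j_2$ we also have
$$\mu_jc_0+\mu_0c_j=(\mu_0+\mu_j)\big(f(X_{\{0\}})-f(X_{\{0,j\}})\big)=O(\mu_{j_1}G).$$
Adding these gives $(\mu_{j_1}+\mu_{j_2}-\mu_0)c_0=O(\mu_{j_1}G)$. Since $\mu_{j_2}\ge\mu_0$, we get $c_0=O(G)$. □

The first part of the next proposition serves for upper bounds, and the second produces elements of the plenary hull.

**Proposition 3.4.** *(i) For $\bullet\in\{+,\pm\}$,*
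$$\Gamma_\bullet\lesssim1+\sup\{|\langle C,X\rangle|:C\text{ normalized},\ X\in\mathcal P_\bullet\}.$$

*(ii) Suppose $0\in\mathcal L$. Let $E$ be symmetric and supported on $\mathcal L\times\mathcal L$, with $|a^TEb|\le h(a,b)$ for all $a,b$. Then $X^\circ\pm\eta E\in\mathcal P_\pm$, where $\eta>0$ is an absolute constant.*

*Proof.* (i) Every $X\in\mathcal J_+$, and hence every $X\in\mathcal P_+$, satisfies $X\mu=\mathbf 1$. The diagonal is therefore an affine function of the other entries, which proves the claim for $\Gamma_+$.

Now let $C$ be symmetric with $\omega(\mathcal J_\pm,C)\le1$. The set $\mathcal J_\pm$ is invariant under conjugation by diagonal sign matrices. Hence the diagonal part of $C$ has width at most $1$ on it, and half of the off-diagonal part is normalized. It suffices to show that the diagonal part has width $O(1)$ on $\mathcal P_\pm$.

Write this part as $f$ in Lemma 3.3. Each $\mu_iX_{ii}$ ranges over $[0,1]$ on both sets, so the terms in $\mathcal L$ have total width $O(1)$ on both. At most two terms remain, and their sum has the same width on both sets. Indeed, if their signs differ, the sum is the symmetric part of a rank-one matrix. If their signs agree, its extreme values are attained at $0$ and $X_{\{0\}}$.

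(ii) Fix $a,b$. Put $F(X)=a^TXb$, $c_i=a_ib_i/\mu_i$ and $G'=\max_{\mathcal J_\pm}F-F(X^\circ)$. The functionals $F$ and $f$ agree on diagonal matrices, and $f$ attains its maximum at one of these. Thus $G\le G'$.

Let $h'=h(a_{\mathcal L},b_{\mathcal L})$ be attained at $U\subseteq\mathcal L$. By Lemma 3.3, $\Delta:=\sum_{i\in U}|c_i|\lesssim G'$. If $h'\ge16\Delta$, Lemma 3.2 gives $\sigma$ with support $U$ and $\sigma_0=1$ such that
$$F(X_\sigma)-F(X_{\{0\}})\ge h'/4-\Delta\ge3h'/16.$$
The left side is $O(G')$ by Lemma 3.3. If $h'<16\Delta$, then $h'\lesssim G'$ directly. In both cases $|a^TEb|\le h'\lesssim G'$, and (2.1) applies. □

## 4 The Order of the Gap

### 4.1 Points with nonzero projection

Let $\nu$ be the largest size of a set $B\subseteq\beta$ such that
$$\mu(B)\le\mu_0\qquad\text{or}\qquad\max_{i\in B}\mu_i\le2\min_{i\in B}\mu_i.\tag{4.1}$$

**Theorem 4.1.** *Let the weights be arbitrary and $m\ge1$. If $t>-\|Wx\|_1$, then $\Gamma(z)\asymp\sqrt\nu$. If $t=-\|Wx\|_1$, then $\sqrt\nu\lesssim\Gamma(z)\lesssim m$.*

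*Proof.* **Upper bounds.** Let $C$ be normalized. Applying (3.1) and Lemma 3.1 to each row, and then Proposition 3.4(i), gives $\Gamma_\pm\lesssim m$.

For $\Gamma_+$, we first show that
$$\sum_{i,j\in U}|C_{ij}|\lesssim\sqrt\nu\,\mu(U)\qquad(0\in U).\tag{4.2}$$
Order $U\setminus\{0\}$ by increasing mass. Let $M_j$ be $\mu_0$ plus the mass of the initial segment ending at $j$, and put $T_l=\{j:2^l\mu_0<M_j\le2^{l+1}\mu_0\}$ for $l\ge0$. Then $|T_0|\le\nu$.

Each interval of ratio two contains at most $\nu$ of the masses, so $M_j-\mu_0\le2\nu\mu_j$. For $j\in T_l$ with $l\ge1$, this gives $\mu_j>2^l\mu_0/(4\nu)$. Hence $|T_l|\le8\nu$.

Put $U_l=\{0\}\cup T_0\cup\dots\cup T_l$. By Cauchy–Schwarz and (3.2),
$$\sum_{i\in U_l}\|C_{i,T_l}\|_1\lesssim\sqrt\nu\,2^l\mu_0.$$
Summing over the $l$ with $2^l\mu_0<\mu(U)$ and using symmetry proves (4.2).

Let $X\in\mathcal P_+$, $y_0=1/\mu_0$ and $y_i=X_{0i}$ for $i\ge1$. The inequalities
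$$0\le X_{ij}\le y_i\quad(i\ne j),\qquad\sum_{i\ge1}\mu_iy_i\le1$$
hold on $\mathcal J_+$. Each involves a single row, so each holds on $\mathcal P_+$. With $U_\tau=\{i:y_i>\tau\}$, we obtain
$$|\langle C,X\rangle|\le\int_0^{y_0}\sum_{i,j\in U_\tau}|C_{ij}|\,d\tau\lesssim\sqrt\nu\sum_{i\in\Omega}\mu_iy_i\le2\sqrt\nu.$$
Thus $\Gamma_+\lesssim\sqrt\nu$.

**Lower bounds.** We may assume $\nu\ge2$. Choose $B$ of size $\nu$ satisfying (4.1), and put $Z=\mu_0+\mu(B)$. We show that $\mathcal P_+$ contains a cube of side $\asymp1/Z$ in the off-diagonal coordinates of $B$.

For $\xi\in[0,1]^B$, put $\xi_0=1$, extend by zero, and let $Z(\xi)=\sum_i\mu_i\xi_i$. Take independent binary $\sigma_i$ with means $\xi_i$. Then
$$X(\xi):=\mathbb E[Z(\sigma)X_\sigma]/Z(\xi)\in\mathcal J_+$$
has off-diagonal entries $\xi_i\xi_j/Z(\xi)$. Let $\bar X$ be the average of $X(0)$, $X(\mathbf 1/2)$ and $X(\mathbf 1)$.

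If $X\mu=\mathbf 1$, $a_i=\mu_ip_i$ and $b_i=-\mu_iq_i$, then $a^TXb$ differs by a constant from
$$F(X)=\sum_{i<j}\mu_i\mu_jX_{ij}(p_i-p_j)(q_i-q_j).$$
Write $[u]=\sum_{i\in B}\mu_iu_i$, with products of vectors taken entrywise. Adding constants to $p$ and $q$ does not change $F$, so assume $[p]=[q]=0$. Put $F^*=\max_{\mathcal J_+}F$ and $G=F^*-F(\bar X)$.

The polynomial $Z(\xi)\big(F^*-F(X(\xi))\big)$ is nonnegative on $[0,1]^B$ and is at most $3GZ$ at $0$, $\mathbf 1/2$ and $\mathbf 1$. Its quadratic part is $-Q$, where
$$Q(u)=[u][upq]-[up][uq].$$
Taking second differences about $\mathbf 1/2$ gives
$$Q(u)\le12GZ\quad(u\in[-1,1]^B),\qquad|Q(\mathbf 1)|\le12GZ.$$

Put $P=[|p|]\,[|q|]$ and $Y=\mu(B)[|pq|]$. If $P\ge16Y$, Lemma 3.2 gives $u$ with $Q(u)\ge P/4-Y\ge3P/16$. If $P<16Y$, take $u=(\mathbf 1+\varepsilon\operatorname{sgn}(pq))/2$ with $\varepsilon=1/34$. Then
$$4Q(u)\ge\varepsilon(1-\varepsilon)Y-\varepsilon^2P-2|Q(\mathbf 1)|\ge Y/68-2|Q(\mathbf 1)|.$$
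In both cases,
$$\sum_{i<j,\ i,j\in B}\mu_i\mu_j|p_i-p_j||q_i-q_j|\le P+Y\lesssim GZ.$$
By (2.1), we therefore stay in $\mathcal P_+$ if we change each off-diagonal entry of $\bar X$ on $B$, symmetrically, by at most a small absolute multiple of $1/Z$, and adjust the diagonal to keep $X\mu=\mathbf 1$.

Let $s\in(\nu/4,\nu/2]$ be a power of two. Let $C$ be a Hadamard matrix of order $s$, with rows and columns placed on disjoint subsets of $B$. Then
$$\omega(\mathcal P_\pm,C)\ge\omega(\mathcal P_+,C)\gtrsim s^2/Z.$$
For $S=B\cap\operatorname{supp}\sigma$ we have $|\sigma^TC\sigma|\le\sqrt s\,|S|$. Either condition in (4.1) gives $|S|/(\mu_0+\mu(S))\le2\nu/Z$. Hence $\omega(\mathcal J_+,C)\le\omega(\mathcal J_\pm,C)\lesssim\nu^{3/2}/Z$, and both gaps are $\gtrsim\sqrt\nu$. □

### 4.2 The origin and the boundary of the polar cone

The bound $\Gamma_\pm\lesssim m$ tested one row at a time. The next lemma gains a logarithm by placing many rows in one rank-one test, at different scales.

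**Lemma 4.2.** *Suppose $m\ge2$ and $\mu_0\le\mu_i$ for all $i$, and fix $\mu_*>0$. For $i$ in a subset of $\beta$, let $r_i$ be supported on $\beta\setminus\{i\}$ with $h(e_i,r_i)\le1$. Let $L_i\ge2$ satisfy*
$$|\operatorname{supp}r_i|\le L_i,\qquad L_i^{-1}\le\mu_j/\mu_*\le L_i\quad(j\in\{i\}\cup\operatorname{supp}r_i).$$
*Then every symmetric $X$ satisfying (3.1) has*
$$\Big|\sum_ie_i^TXr_i\Big|\lesssim\frac m{\log m}+\sum_i\min\Big\{1,\frac{\log L_i}{\log m}\Big\}.$$

*Proof.* Call $\{i\}\cup\operatorname{supp}r_i$ a star, with center $i$ and leaves $\operatorname{supp}r_i$. By (3.1), each star contributes at most $1$. Round each $L_i$ up to a number $L=2^{2^p}$, which at most doubles its logarithm. The trivial bound suffices when $L>m^{1/24}$. We treat each smaller $L$ separately.

*Step 1: disjoint stars.* At most $L\sqrt m$ indices are leaves of more than $\sqrt m$ stars. Delete these leaves. Since
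$$|(r_i)_j|\le\mu_0+\mu_i+\mu_j\le3L^2\mu_i,$$
each deleted column contributes at most $3L^2$ by (3.1). The total is at most $3m^{5/8}$.

Each star now meets at most $(L+1)(\sqrt m+1)$ stars. Put
$$\ell=\Big\lfloor\frac{\log m}{24\log L}\Big\rfloor\ge1,\qquad k_s=L^{6s},\qquad q=\sum_{s=1}^\ell k_s\le2m^{1/4}.$$
Divide the stars into $O(\log m)$ classes according to the dyadic interval containing the mass of the center. From each class, greedily extract groups of $q$ pairwise disjoint stars. Only $O(qL\sqrt m)=O(m^{19/24})$ stars of a class are left over. Over all classes and all $L$, deletions and leftovers contribute $O(m/\log m)$.

*Step 2: one group.* Rescale the masses, and correspondingly $X$ and the $r_i$, so that the centers have masses in $[1,2)$. Partition the group uniformly at random into blocks $I_s$ of sizes $k_s$. With independent random signs $\varepsilon_i$, put
$$a=\sum_sk_s^{-1/2}\sum_{i\in I_s}\varepsilon_ie_i,\qquad b=\sum_sk_s^{-1/2}\sum_{i\in I_s}\varepsilon_ir_i.$$
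These vectors have disjoint supports, and
$$\mathbb E\,ab^T=\frac\ell q\sum_{i\text{ in the group}}e_ir_i^T.\tag{4.3}$$

We claim that $h(a,b)\le60$ for every outcome. Fix $U\ni0$, and put $M=\mu(U)$ and $u_i=\mu(U\cap\operatorname{supp}r_i)$. Then $\sum_iu_i\le M$ and $\|(r_i)_U\|_1\le4+u_i$. Also, either $(r_i)_U=0$ or $L^{-2}\le u_i\le2L^3$. Consequently,
$$|I_s\cap U|\le\min\{k_s,M\},\qquad\sum_{i\in I_s}\|(r_i)_U\|_1\le5\min\big\{\max\{k_s,M\},\,L^3\min\{k_s,M\}\big\}.$$

Let $y_s=\min\{\sqrt{k_s/M},\sqrt{M/k_s}\}$, and let $y=y_{s^*}$ be the largest of these numbers. The geometric growth of $k_s$ gives $\sum_sy_s\le3y$ and $y_sy\le L^{-3|s-s^*|}$. Therefore
$$\frac{\|a_U\|_1}{\sqrt M}\le3y,\qquad\frac{\|b_U\|_1}{\sqrt M}\le\frac5y+5L^3\sum_{s\ne s^*}y_s\le\frac{20}y.$$
This proves the claim. By (3.1) and (4.3), the group contributes at most $60q/\ell\lesssim q\log L/\log m$. Summing over the groups finishes the proof. □

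We can now prove the main result. At the origin, $m=n$ and $\mu_0=1$, so its hypothesis says that all weights are at least one. Replacing $\mu_i$ by $w_i$ in the sum changes it by at most a factor of two.

**Theorem 4.3.** *Suppose $t=-\|Wx\|_1$, $m\ge2$ and $\mu_0\le\mu_1\le\dots\le\mu_m$. With $i'=m+1-i$,*
$$\Gamma(z)\asymp\Phi:=\sum_{1\le i\le m/2}\delta_i,\qquad\delta_i=\min\Big\{1,\frac{\log(2\mu_{i'}/\mu_i)}{\log m}\Big\}.$$

*Proof.* Note that $\Phi\gtrsim m/\log m\ge1$.

**Lower bound.** Take $j_1=m$ and $j_2=m-1$, so that $\{0,\dots,m-2\}\subseteq\mathcal L$. In this part, $i$ ranges over $3\le i\le m/2$. Define
$$E=\sum_i\frac{\delta_i}{\mu_{i'}}(e_ie_{i'}^T+e_{i'}e_i^T),\qquad C=\sum_i\mu_{i'}e_ie_{i'}^T.$$
Since $|\sigma^TC\sigma|\le\mu(\operatorname{supp}\sigma)$, we have $\omega(\mathcal J_\pm,C)\le2$. Also $\langle C,E\rangle\ge\Phi-2$. By Proposition 3.4(ii) and $\Gamma_\pm\ge1$, it suffices to prove $|a^TEb|\le70h(a,b)$. This follows from the inequality
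$$\sum_i\delta_ia_iq_i\le35,\qquad\text{where }a,b\ge0,\quad h(a,b)\le1,\quad q_i=b_{i'}/\mu_{i'}.\tag{4.4}$$

Let $S$ be the set of $i$ with $\mu_{i'}\ge m\mu_i$. The pairs $(i,i')$ are nested, so $\mu(S)\le\mu_{i'}$ for every $i\in S$. Taking $U=S\cup\{0,i'\}$ in the definition of $h$ gives $\|a_S\|_1q_i\le3$. Thus $S$ contributes at most $3$ to (4.4).

Let $T$ be the set of remaining $i$. By nesting, the masses of all these pairs lie in one interval $[s,ms]$. Put
$$A(M)=\max\{\|a_{T'}\|_1:T'\subseteq T,\ \mu(T')\le M\}.$$
For $k\in\mathbb Z$, let $T_k=\{i\in T:2^{-k-1}<q_i\le2^{-k}\}$ and $M_k=\sum_{i\in T_k}\mu_{i'}$. We consider only nonempty $T_k$.

Let $U$ consist of $0$, the indices $i'$ with $i\in T_k$, and a set attaining $A(2M_k)$. Then $\mu(U)\le4M_k$ and $\|b_U\|_1\ge2^{-k-1}M_k$. Hence
$$A(2M_k)\le8\cdot2^k.\tag{4.5}$$
The indices $i\in T_k$ with $M_k\mu_i/\mu_{i'}\le M$ have total mass at most $M$. It follows that
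$$\sum_{i\in T_k}a_i\ln\frac{2\mu_{i'}}{\mu_i}=\sum_{i\in T_k}a_i\int_{M_k\mu_i/\mu_{i'}}^{2M_k}\frac{dM}M\le\int_0^{2M_k}A(M)\frac{dM}M.$$
Multiply by $2^{-k}$ and sum over $k$. By (4.5), for each $M$,
$$A(M)\sum_{k:\,2M_k\ge M}2^{-k}\le16.$$
The left side vanishes unless $s\le M\le m^2s$. Thus $\sum_{i\in T}a_iq_i\ln(2\mu_{i'}/\mu_i)\le32\ln m$, and $T$ contributes at most $32$ to (4.4).

**Upper bound.** Let $C$ be normalized and $X\in\mathcal P_\pm$. Row and column $0$ contribute $O(1)$ to $\langle C,X\rangle$.

By (3.2), every nonempty $U\subseteq\beta$ contains an $i$ with $\|C_{i,U}\|_2\le228\mu_i$. Remove such indices one at a time. This writes the $\beta\times\beta$ block of $C$ as $R+R^T$, with each unordered pair assigned to one row of $R$. If $R_{ij}$ is the $\rho_{ij}$-th largest entry of row $i$ in modulus, then
$$|R_{ij}|\lesssim\mu_i/\sqrt{\rho_{ij}}.$$

Let $\mu_*=\mu_{\lceil m/2\rceil}$, $\lambda_i=2\max\{\mu_i/\mu_*,\mu_*/\mu_i\}$ and $\lambda_{ij}=\max\{\lambda_i,\lambda_j\}$. We distinguish two kinds of entries.

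*Case 1: $\rho_{ij}>\lambda_{ij}^{16}$.* Group these entries according to $D<\rho_{ij}\le D^2$, where $D=2^{2^p}$. Within a group, $\lambda_{ij}\le D^{1/8}$, so $|R_{ij}|/\mu_j\lesssim D^{-1/4}$. Each row $r_i$ of the group therefore has $h(e_i,r_i)\lesssim D^{-1/4}$. By Lemma 4.2 with $L_i=D^2$, these entries contribute at most a constant times
$$\sum_DD^{-1/4}\,\frac{m\log D}{\log m}\lesssim\frac m{\log m}.$$

*Case 2: $\rho_{ij}\le\lambda_{ij}^{16}$.* Since $X$ is symmetric, we may move each such entry to the row of the endpoint with the larger $\lambda$. Suppose row $j$ receives $D_j$ entries. Each of them has $\lambda_j^{-32}\le\rho^{-2}$, where $\rho$ is its original rank. Hence
$$\sum_jD_j\lambda_j^{-32}\le m\sum_{\rho\ge1}\rho^{-2}\le2m.$$
The new rows are restrictions of rows of $C$, so Lemma 3.1 bounds their values of $h$ by $80$. Apply Lemma 4.2 with $L_j=\lambda_j^{32}+D_j$. As $\log L_j\le32\log\lambda_j+2D_j\lambda_j^{-32}$, the contribution is at most a constant times
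$$\frac m{\log m}+\sum_j\min\Big\{1,\frac{\log\lambda_j}{\log m}\Big\}\lesssim\Phi.$$
The last step uses $\lambda_i,\lambda_{i'}\le2\mu_{i'}/\mu_i$ for $i\le m/2$.

Proposition 3.4(i) now gives $\Gamma_\pm\lesssim\Phi$. □

Spreading the weights can have opposite effects at different points. All $n$ coordinates are tied both at $(w,1)$ and at the origin. For unit weights the gaps at these points have orders $\sqrt n$ and $n/\log n$. For $w_i=2^i$ they have orders $1$ and $n$.

### 4.3 Equal weights

For equal weights and $m\ge2$, the only case not yet covered is $t=-\|Wx\|_1$ with $\mu_0>\mu_1$. For unit weights, the parameter $\kappa$ below is $1+|\operatorname{supp}x|$.

**Theorem 4.4.** *Suppose $t=-\|Wx\|_1$, $m\ge2$, $\mu_1=\dots=\mu_m$ and $\kappa:=\mu_0/\mu_1\ge1$. With $\theta=\kappa/\log m$,*
$$\Gamma(z)\asymp\sqrt m+\frac m{\log m}\sqrt{\frac{\log(2+\theta)}{1+\theta}}.$$

*Proof.* Scale so that $\mu_1=1$. Choose a power of four $d\ge4$ with $d\asymp(1+\theta)\log(2+\theta)$, and put
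$$\psi=\frac{\log d}{\sqrt d\,\log m},\qquad\varepsilon=\frac\psi{\sqrt d}\asymp\frac1{\kappa+\log m}.$$
The assertion is that $\Gamma_\pm\asymp\sqrt m+m\psi$.

**Upper bound.** Let $C$ be normalized and $X\in\mathcal P_\pm$. Row and column $0$ again contribute $O(1)$. While more than $\kappa$ indices of $\beta$ remain, (3.2) lets us remove a row of Euclidean norm at most $228$, as before. On the final block, (3.2) gives $\sum|C_{ij}|\lesssim\kappa\sqrt m$, while (3.1) gives $|X_{ij}|\le1/\kappa$ for $i\ne j$. This block contributes $O(\sqrt m)$.

Decreasing $\mu_0$ increases $h$. Thus $X$ also satisfies (3.1) with $\mu_0$ replaced by $1$, and we apply Lemma 4.2 in that form. In a removed row, the entries of ranks in $(D,D^2]$ are $O(D^{-1/2})$. Summing over $D=d,d^2,d^4,\dots$, all entries of rank above $d$ contribute $O(m\psi)$.

If $\theta\ge1$, the $d$ largest entries of each row contribute $O(\sqrt d/\kappa)=O(\psi)$. If $\theta<1$, then $d=O(1)$, and Lemma 4.2 bounds their total by $O(m/\log m)=O(m\psi)$. Proposition 3.4(i) gives the upper bound.

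**Lower bound.** Theorem 4.1 gives $\Gamma_\pm\gtrsim\sqrt m$. If $d>m/2$, then $m\psi\lesssim\sqrt m$, so assume $d\le m/2$.

Let $N$ be the direct sum of $\lfloor m/(2d)\rfloor$ Hadamard matrices of order $d$, with rows and columns placed on disjoint subsets of $\beta$. Its spectral norm is $\sqrt d$, and its absolute row and column sums are at most $d$. We claim that
$$\varepsilon|a^TNb|\lesssim h(a,b).\tag{4.6}$$

Suppose $h(a,b)\le1$. Let $a^*,b^*$ be the decreasing rearrangements of $|a_\beta|,|b_\beta|$, padded with zeros, and let $A(j),B(j)$ be their partial sums. For integers $j\ge\kappa$ we have $A(j)B(j)\le3j$, and hence
$$A(j)b_j^*\le3,\qquad B(j)a_j^*\le3.$$
Let $a^r$ and $b^s$ be the parts of $a_\beta$ and $b_\beta$ with ranks in $[2^r,2^{r+1})$ and $[2^s,2^{s+1})$. Put $s_0=\lceil\log\kappa\rceil$ and $g=\frac12\log d$.

The terms $(a^r)^TNb^s$ with $r,s<s_0$ total at most $A(2^{s_0})B(2^{s_0})\le6\kappa\lesssim1/\varepsilon$ in modulus. By symmetry it remains to treat $s\ge\max\{r,s_0\}$.

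*Case 1: $s\ge r+g$.* For fixed $r$, these terms total at most $d\|a^r\|_1b^*_{j(r)}$, where $j(r)=2^{\max\{r+g,s_0\}}$. The sum over $g$ consecutive values starting at $r$ is at most $dA(j(r))b^*_{j(r)}\le3d$. The total is $O(d\log m/g)=O(1/\varepsilon)$.

*Case 2: $s<r+g$.* The spectral norm bounds each term by
$$\sqrt d\,2^{(r+s)/2}a^*_{2^r}b^*_{2^s}\le3\sqrt d\,2^{(s-r)/2}.$$
The total is $O(d^{3/4}\log m)=O(1/\varepsilon)$.

This proves (4.6). Here $\mathcal L=\Omega$, so Proposition 3.4(ii) applies to a constant multiple of $E=\varepsilon(N+N^T)$. The matrix $C=N/\sqrt d$ has $\omega(\mathcal J_\pm,C)\le2$ and $\langle C,E\rangle\asymp m\psi$. Therefore $\Gamma_\pm\gtrsim m\psi$. □

## 5 Conclusions

Exact knowledge of all the sets $\partial\Pi(z)v$ can leave the Clarke Jacobian of these projectors undetermined by a large factor in width. At the origin of the unweighted cones the factor has order $n/\log n$. Weights can raise it to order $n$, and no choice of weights or point raises it further.

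We have determined the order of the gap except when $t=-\|Wx\|_1$, the tied weights are not all equal, and one of them satisfies $w_i^2<\mu_0$. In that case we have proved only $\sqrt\nu\lesssim\Gamma(z)\lesssim m$.
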